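\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Real replicas above the de Almeida-Thouless line: A limit to the
test of thermodynamic homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We examine the homogeneity test of Jani\v s and Zdeborov\'a, in which the
Sherrington-Kirkpatrick model is replicated $\nu$ times and averaged with
the replica symmetric ansatz. We allow any number of successive scalings
with blocks of at least two replicas, and select the saddle point by
maximizing the free energy in the overlap and then minimizing it in the
overlap susceptibilities. For $2\le\nu\le21$ we prove, at all temperatures
and fields, that replication changes the free energy exactly below the
de Almeida-Thouless line. For every $\nu\ge40$ this is false: the test
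rejects the replica symmetric solution in an open region where that
solution is exact. On the line, at sufficiently low temperatures, we find
the critical number of replicas exactly. It equals $M/(2M-1)$, where $M$ is
the Parisi break point, and grows as $4\beta^2/(5\ln\beta)$.
\end{abstract}

\maketitle

\section{Introduction}

A system of $\nu$ noninteracting copies of a spin glass has $\nu$ times the
free energy of one copy. An approximate solution need not respect this
identity, so its violation can serve as a test of the approximation. The
test is useful as long as it rejects wrong solutions and accepts exact
ones.

Jani\v s \cite{J} applied this idea to the Sherrington-Kirkpatrick (SK)
model, and Jani\v s and Zdeborov\'a \cite{JZ} built it into the replica
trick. They average the replicated model with the replica symmetric (RS)
ansatz and state that the result depends on $\nu$ just below the
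de Almeida-Thouless (AT) line \cite{AT}. The dependence below the line
follows from a local expansion, and solutions with integer $\nu$ were
studied in Ref.~\cite{JZ2}. Independence above the line is a global
statement, of which we know no proof for $\nu\ge2$. Lopatto \cite{L1}
proved that the RS free energy is exact on and above the line in every
positive field, complementing Toninelli's result below it \cite{T}. Through
Guerra's bound \cite{G} this controls the Parisi range $0<\nu<1$, but not
actual copies of the system. Indeed, two copies held at a prescribed
overlap were found to undergo a transition above the line \cite{D}.

In this paper we determine how far the statement extends, with the saddle
point selected by Eq.~\eqref{eq:F} below. It holds in the whole phase
diagram for $2\le\nu\le21$, and for all $\nu\ge2$ if $\beta^2\le6$
(Theorem~1). It fails for every $\nu\ge40$ (Theorem~2). On the AT line at
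sufficiently low temperatures we obtain the exact threshold (Theorem~3).
The failure is opposite to the one known in mixed $p$-spin models, where a
wrong RS solution can pass the AT test \cite{MS}. Here an exact solution is
rejected, and in the SK model itself.

\section{Free energy with real replicas}

We set $J=1$, $h\ge0$, $b=\beta h$ and denote the standard Gaussian measure
by $\mathcal D\eta$. After $K$ scalings the real replicas form blocks of
sizes $n_l=\nu_1\cdots\nu_l$. Throughout the paper
$2\le n_1\le\dots\le n_K=\nu$. These numbers need not be integers. The
order parameters are $q\ge0$ and $\chi_1\ge\dots\ge\chi_K\ge\chi_{K+1}=0$.
With $n_0=1$ and $u_0(x)=\ln2\cosh x$ the free energy reads
\begin{align}\label{eq:fK}
f_K={}&-\frac\beta4(1-q)^2+\frac\beta2\chi_1
+\frac\beta4\sum_{l=1}^K(n_l-n_{l-1})\chi_l(2q+\chi_l)
-\frac1\beta\int\mathcal D\eta\,u_K(b+\beta\eta\sqrt q)\ ,\\
u_l(x)={}&\frac1{n_l}\ln\int\mathcal D\lambda\,
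\exp\left\{n_lu_{l-1}\bigl(x+\beta\lambda\sqrt{\chi_l-\chi_{l+1}}\bigr)
\right\}\ .\nonumber
\end{align}
For $K=1$ this is Eq.~(2) of Ref.~\cite{JZ}. In general it is Parisi's
$K$-step functional with block sizes $n_l$.

Reference~\cite{JZ} does not say which saddle point to take if there are
several. We follow the usual rules. The free energy is maximized in $q$,
which connects mathematical replicas, and minimized in the $\chi_l$, which
act as ferromagnetic couplings between real ones:
\begin{equation}\label{eq:F}
F=\inf_{\chi}\,\sup_{q}f_K\ .
\end{equation}
The choice $\chi=0$ gives the unreplicated value $f_{RS}$, so
$F\le f_{RS}$. The RS solution is \emph{homogeneous} if $F=f_{RS}$. Some
such rule is needed already at $h=0$. There $f_1$ at $q=0$ describes the
$\nu$th moment of the partition function, which for $\nu>2$ has a
first-order transition above the critical temperature \cite{S}.

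For an even function $X(x)$ and a variance $t$ we write
$\av X=\int\mathcal D\eta\,X(b+\eta\sqrt t)=\int\rho X\,dx$, where
\[
\rho=\frac{e^{-(x^2+b^2)/2t}}{\sqrt{2\pi t}}\cosh\theta x\ ,\qquad
\theta=\frac bt\ ,\qquad
\ell\equiv\frac{\rho_x}\rho=\theta\tanh\theta x-\frac xt\ .
\]
We repeatedly use $\av{X_x}=-\av{\ell X}$ for odd $X$. Inequalities between
odd functions are meant for $x\ge0$. From $\ell\ge-x/t$ we get
$t\,\partial_t\av{\tanh^2x}\le\av{x\tanh x\sech^2x}<\av{\tanh^2x}$, so
$\av{\tanh^2x}/t$ has a negative derivative. This is the Lata\l a-Guerra
argument. It shows that at $\chi=0$ the maximizer $q_*$ is unique, that it
is positive unless $h=0$ and $\beta\le1$, and that it is nondegenerate when
positive. We put $t_*=\beta^2q_*$. At $t=t_*$ we have $q_*=\av{\tanh^2x}$
and define $\Lambda=1-\beta^2\av{\sech^4x}$. A point lies above, on or
below the AT line when $\Lambda$ is positive, zero or negative.

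We now treat all hierarchies at once. Divide an interval $[0,A]$ into
consecutive pieces of lengths $\beta^2(n_l-1)(\chi_l-\chi_{l+1})$,
$l=1,\dots,K$. Put $\epsilon(a)=1/(n_l-1)$ on the $l$th piece and
$\epsilon=1/(\nu-1)$ beyond $A$. Thus $\epsilon$ is a nonincreasing step
function with $1/(\nu-1)\le\epsilon\le1$. We call every such function
admissible. By the Cole-Hopf transformation $u_K=u(A,\cdot)$, where
\[
u_a=\frac\epsilon2u_{xx}+\frac{1+\epsilon}2u_x^2\ ,\qquad
u(0,x)=\ln2\cosh x\ .
\]
Equation~\eqref{eq:fK} becomes $-\beta f_K=P(\beta^2q,A)$ with
\[
P(t,a)=\frac{(\beta^2-t)^2-2ta}{4\beta^2}
-\frac12\int_0^a\epsilon(a')\Bigl(1+\frac{a'}{\beta^2}\Bigr)da'
+\av{u(a,\cdot)}\ .
\]

Denote $m=u_x$, $C=u_{xx}$, $s=1-m^2$ and $W=C-s$. The function $W$ is the
part of the local susceptibility due to the other real replicas, and it
vanishes at $a=0$. The recursion in Eq.~\eqref{eq:fK} shows that $|m|<1$
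and that all $x$-derivatives of $m$ are bounded for bounded $a$. We can
therefore propagate signs by the maximum principle, as is done for the
Parisi range in Ref.~\cite{L2}. With
$\cL=\partial_a-\frac\epsilon2\partial_x^2-(1+\epsilon)m\partial_x$ and
$j=W_x+4mW$ we find on each piece
\begin{gather*}
\cL m=0\ ,\qquad \cL C=(1+\epsilon)C^2\ ,\qquad \cL s=\epsilon C^2\ ,
\qquad \cL W=C^2\ ,\\
\cL j=3(1-\epsilon)C\,(j-4mW)\ .
\end{gather*}
Hence $W\ge0$. The function $s-\epsilon W$ is annihilated by $\cL$ and can
only jump upwards between the pieces. The function $j$ vanishes at $a=0$
and at $x=0$, and its equation has a nonpositive source for $x\ge0$.
Finally $m_x\ge1-m^2$. Altogether
\begin{equation}\label{eq:shape}
0\le\epsilon W\le s\ ,\qquad W_x\le-4mW\ ,\qquad m\ge\tanh x\ .
\end{equation}
In particular $W$ and $C$ are nonincreasing in $|x|$.

The derivatives of $P$ are
\begin{equation}\label{eq:dP}
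2\partial_tP=\av C-1+\frac{t-a}{\beta^2}\ ,\qquad
2\partial_aP=\av{m^2}-\frac t{\beta^2}
+\epsilon\Bigl(\av W-\frac a{\beta^2}\Bigr)\ .
\end{equation}
Their sum contains only $W$, which suggests following the path $t=t_*+a$.
On this path we denote $U(a)=\av W$, $S(a)=\av{sC}$ and $Y(a)=\av{CW}$. We
obtain the sum rule
\begin{equation}\label{eq:sum}
p(a)\equiv P(t_*+a,a)-P(t_*,0)
=\frac12\int_0^a(1+\epsilon)\Bigl(U(a')-\frac{a'}{\beta^2}\Bigr)da'\ .
\end{equation}
The path reaches $t=\beta^2$ at $a_*=\beta^2-t_*$. From there on we keep
$t$ fixed, since Eqs.~\eqref{eq:shape} and \eqref{eq:dP} give
$2\partial_aP(\beta^2,a)\le-\epsilon a/\beta^2$. Hence the RS solution is
homogeneous whenever
\begin{equation}\label{eq:H}
p(a)\le0\quad\text{for }0\le a\le a_*\text{ and all admissible }\epsilon\ .
\end{equation}

Along the path, averages of even functions evolve as
\begin{equation}\label{eq:flow}
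\frac d{da}\av X=\av{X_a+\tfrac12X_{xx}}
=\av{\cL X}+(1+\epsilon)\av{(m-\ell/2)X_x}\ .
\end{equation}
We apply this to $W$ and to $sC=(m-m^3/3)_x$, using
$m_a+\frac12m_{xx}=\frac{1+\epsilon}2W_x$ in the latter case. The result is
\begin{equation}\label{eq:US}
U'=S-\epsilon Y-\frac{1+\epsilon}2\av{\ell\,(W_x+2mW)}\ ,\qquad
S'=\Bigl\langle\ell\Bigl(mC^2-\frac{1+\epsilon}2sW_x\Bigr)\Bigr\rangle\ .
\end{equation}

These equations also give a necessary condition for homogeneity. Let
$q_*>0$ and take all $\chi_l$ equal to $\chi$, so that $f_K=f_1$ and
$\epsilon=1/(\nu-1)$. Define
\begin{equation}\label{eq:M}
M=\frac{2\av{\tanh^2x\sech^4x}}{\av{\sech^6x}}\qquad\text{at }t=t_*\ .
\end{equation}
On the AT line this is the familiar expression for the break point of the
Parisi solution, see e.g.\ Ref.~\cite{L3}. At $a=0$ we have
$\av{\ell ms^2}=(2M-1)\av{s^3}$. Since $W=as^2+O(a^2)$,
Eq.~\eqref{eq:US} gives $U'(0)=(1-\Lambda)/\beta^2$ and
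\begin{equation}\label{eq:U2}
U''(0)=(2+\epsilon)\av{\ell ms^2}-\epsilon\av{s^3}
=\epsilon\av{s^3}\,\bigl[(2\nu-1)(2M-1)-1\bigr]\ .
\end{equation}
Further, $d\av C/da=\frac{1+\epsilon}2\av{W_{xx}}$ vanishes at $a=0$, so
$\partial_tP=O(a^2)$ on the path. The minimum of $P(\cdot,0)$ is unique and
nondegenerate, and $P\to\infty$ as $t\to\infty$ uniformly for bounded $a$.
Therefore $\min_tP(t,a)=P(t_*+a,a)+O(a^4)$, that is,
\begin{multline}\label{eq:exp}
\sup_qf_1-f_{RS}=\frac{\nu(\nu-1)}4\Bigl\{\beta\Lambda\chi^2\\
-\frac{\beta^5}3\av{\sech^6x}\bigl[(2\nu-1)(2M-1)-1\bigr]\chi^3\Bigr\}
+O(\chi^4)\ .
\end{multline}
Below the AT line this yields $F<f_{RS}$ for every $\nu\ge2$.

\section{Local fields on the instability line}

As in Ref.~\cite{L1} we parametrize the line by $t_*$. For $t_*>0$ we have
$\Lambda=-G(b,t_*)/q_*$, where
\[
G(b,t)=\av{t\sech^4x+\sech^2x}-1\ .
\]
The function $G$ decreases strictly in $b$ to $-1$, and $G(0,t)>0$ by the
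Gaussian Poincar\'e inequality. Each $t>0$ thus labels one point of the
line, with $b=b(t)$. A point above the line has $b>b(t_*)$. Compared with
the point of the line with the same $t_*$, it has a larger $q_*$, hence
smaller $\beta$ and $a_*$. Its $U(a)$ is not larger, because $W$ is
nonincreasing in $|x|$. By Eq.~\eqref{eq:sum}, \emph{condition
\eqref{eq:H} at a point of the line implies the same condition at all
points above the line with the same $t_*$}.

The decisive quantity is the curvature of the field distribution at the
origin, $\kappa=\rho_{xx}(0)/\rho(0)=(b^2-t)/t^2$. We write $\kappa(t)$ for
its value on the line. If $k\ge0$ and $k^2\ge\kappa$, then
\begin{equation}\label{eq:ell}
\ell\le k\tanh kx\ .
\end{equation}
This is obvious for $\theta\le k$. Otherwise it follows from
$\partial_\theta(\theta\tanh\theta x)\le2\theta x$ and
$\theta^2-k^2\le1/t$. The same $k$ serves for all larger $t$ at fixed $b$,
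since $\kappa$ decreases in $t$ as long as it is positive.

To locate the line we compare $G+1$ with
\[
R=\rho(0)\Bigl(\frac43t+2\Bigr)
=\frac{e^{-b^2/2t}}{\sqrt{2\pi}}\Bigl(\frac43\sqrt t+\frac2{\sqrt t}\Bigr)\ .
\]
By Eq.~\eqref{eq:ell}, $\rho\le\rho(0)\cosh kx$. For $k<2$ the mean of
$\cosh kx$ with weight $\sech^2x$ is $g(k)=(\pi k/2)/\sin(\pi k/2)$, and
with weight $\sech^4x$ it is not larger. In the other direction,
\[
\rho/\rho(0)\ge1+\ln[\rho/\rho(0)]\ge1+\kappa x^2/2-\theta^4x^4/12\ .
\]
The ratio of the fourth to the second moment is $7\pi^2/20<18/5$ for
$\sech^2x$, and it is smaller for $\sech^4x$. Hence
\begin{equation}\label{eq:GR}
G+1\le g(k)R\ ,\qquad\text{and}\qquad
G+1\ge R\quad\text{if }\kappa\ge\tfrac35\theta^4\ .
\end{equation}
We use four trial values of $b$.

(i) Let $b^2=t$, so that $k=0$ and $g=1$. Here $R$ is convex in $\sqrt t$
and less than $0.99$ at $t=9/16$ and at $t=6$, so $G<0$ between these
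values. For $t\le9/16$ put $z=2\sqrt t$ and $\tau=\tanh z$. Since
$\rho<1/(2z)$, the average of a function decreasing in $|x|$ is at most its
mean over $[-z,z]$. Concavity of $\tanh$ gives
$z-\tau=\int_0^z\tanh^2x\,dx\ge z\tau^2/3$. Therefore
\[
zG\le\frac{z^2}4\Bigl(\tau-\frac{\tau^3}3\Bigr)-(z-\tau)
\le\frac{z\tau^2}4\Bigl(\frac z\tau-\frac{z\tau}3-\frac43\Bigr)\ .
\]
With $w=z^2/3\le3/4$ we have $z/\tau\le1+w$. The last bracket is thus at
most $w^2/(1+w)-1/3<0$.

(ii) Let $b^2=t+t^2/21$ and $t\ge6$. Then $g(21^{-1/2})<1.02$ and
\[
R\le\tfrac43(2\pi e)^{-1/2}e^{-t/42}\sqrt{t+27/8}<0.972\ ,
\]
the maximum of the middle expression being at $t+27/8=21$. So $G<0$.

(iii) Let $b^2=8t/7$ and $t\ge8$. Then $\kappa\ge\frac35\theta^4$ and
$R>1.008$, so $G>0$.

(iv) Let $b^2=75/2$ and $t=20$. Then $\kappa=7/160\ge\frac35\theta^4$ and
$R=\frac{86}3e^{-15/16}/\sqrt{40\pi}>1.001$, so $G>0$.

As $G$ decreases in $b$, we conclude that
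\begin{equation}\label{eq:kappa}
\begin{aligned}
&\kappa(t)<0\quad(t\le6)\ ,&\qquad&\kappa(t)<1/21\quad(t>0)\ ,\\
&\kappa(t)>1/(7t)\quad(t\ge8)\ ,&&\kappa(20)>7/160\ .
\end{aligned}
\end{equation}
In particular $\ell\le m/4$ along the path starting from any point of the
line. At $a=0$ this gives $\av{3s^2-2s}=-\av{\ell ms}\ge\av{s^2-s}$. Hence
$a_*=\av s/\av{s^2}\le2$ on the line.

\section{Range of thermodynamic homogeneity}

We now verify condition \eqref{eq:H} by proving $U\le a/\beta^2$ at a point
of the line. Write $\kappa=\kappa(t_*)$. If $\kappa\le0$, then $\ell\le0$
along the path. Equations~\eqref{eq:shape} and \eqref{eq:US} give $S'\le0$
and $U'\le S\le S(0)=\beta^{-2}$, whatever the number of replicas. The same
argument covers $h=0$, $\beta\le1$, where $t_*=0$ and
$S(0)=1\le\beta^{-2}$.

Let now $\kappa>0$ and $\nu\kappa\le1$, so that
$(1+\epsilon)\kappa\le\epsilon$. Along the path $\ell\le\kappa x$ and
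$\ell\le m/4$. We introduce $V=\av{sW}$ and $Z=\av{xmsC}$. Integration by
parts yields
\begin{align*}
-\av{x(W_x+2mW)}&=\av{W(1+x\ell-2xm)}\le U\ ,\\
\av{x(mC^2-sW_x)}&=Z+V+\av{xW(\ell s-mC)}\le Z+V\ ,\\
4Z&=\av{s^2(1+x\ell)}\le S-V+Z/4\ ,\\
Y&=-\av{mW_x}-\av{\ell mW}\ge\tfrac{15}4\av{m^2W}\ .
\end{align*}
The Cauchy-Schwarz inequality gives
$V^2\le\av{s^2}\av{W^2}=(S-V)(Y-V)$. With Eq.~\eqref{eq:US}, and after
weakening the constants slightly, we have for $a>0$
\begin{subequations}
\begin{gather}
U'\le S+\epsilon\,(U/2-Y)\ ,\qquad
S'\le\kappa\,(\tfrac27S+\tfrac57V)\ ,\label{eq:ode}\\
Y\ge\tfrac{11}3(U-V)\ ,\qquad 1/S\le1/V-1/Y\ .\label{eq:alg}
\end{gather}
\end{subequations}
These relations are unchanged when $U,S,V,Y$ are multiplied by $\beta^2$,
and we do so for the rest of this section. Then $S(0)=U'(0)=1$, and we have
to show $U\le a$ on $[0,2]$. Since $V\le S$, we have
$S\le e^{a/21}\le1+a/20$ on this interval.

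First, a large $U$ forces a large $Y$. If $0<a\le2$ and $U(a)\ge a$, then
\begin{equation}\label{eq:Y}
Y(a)>y\equiv\tfrac{11}{14}a+\tfrac38a^2\ .
\end{equation}
Otherwise Eq.~\eqref{eq:alg} would give
$V\ge v\equiv\frac{11}{14}a-\frac9{88}a^2$. Here $y-v=\frac{21}{44}a^2$ and
$vy\ge(\frac{11}{14}a)^2$. So $1/S\le(y-v)/(vy)<0.78$, contrary to
$S\le1.1$.

Second, fix $0<\zeta\le1/50$. For small $a>0$ we have $U<(1+\zeta)a$.
Suppose that equality is first reached at some $a\le2$. Up to this point
$V(a')\le U(a')\le1.02\,a'$, and integration of Eq.~\eqref{eq:ode} gives
$S(a)\le1+\kappa(\frac27a+\frac38a^2)$. Using $\kappa\le\epsilon$ and
Eq.~\eqref{eq:Y} we obtain for the left derivative
\[
U'(a)\le1+\epsilon\left[\tfrac27a+\tfrac38a^2+\tfrac12(1+\zeta)a-Y\right]
<1+\epsilon\zeta a/2\le1+\zeta\ .
\]
This is impossible at a first point of contact. Letting $\zeta\to0$ proves
$U\le a$. Together with Eqs.~\eqref{eq:exp} and \eqref{eq:kappa} we have
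proved the following.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $2\le n_1\le\dots\le
n_K=\nu$. Below the AT line $F<f_{RS}$. On and above it $F=f_{RS}$ provided
that $t_*=0$ or $\nu\kappa(t_*)\le1$. In particular, if $\nu\le21$ or
$\beta^2q_*\le6$, the RS solution is homogeneous if and only if
$\Lambda\ge0$.}

\section{Critical number of real replicas}

On the AT line the cubic term in Eq.~\eqref{eq:exp} leads. It gives
$F<f_{RS}$ if
\begin{equation}\label{eq:crit}
(2\nu-1)(2M-1)>1\ .
\end{equation}
At fixed $\chi$ the function $\sup_qf_1$ is continuous in $\beta$ and $h$.
The inhomogeneity therefore persists in a neighborhood, which contains an
open set above the line.

Condition \eqref{eq:crit} requires the break point to exceed $1/2$. To see
that it does, put $r=\av{(\sech^4x)_{xx}}/\av{\sech^4x}$ at $t=t_*$. From
$(\sech^4x)_{xx}=16\sech^4x-20\sech^6x$ we get $2M-1=5r/(16-r)$. Thus
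Eq.~\eqref{eq:crit} is equivalent to $(5\nu-2)r>8$. Now $r$ is the mean,
with weight $\rho\sech^4x$, of
\[
\frac{\rho_{xx}}\rho=\kappa+\frac{x^2}{t^2}-\frac{2\theta x}t\tanh\theta x
\ge\kappa-\Bigl(\frac{2\kappa}t+\frac1{t^2}\Bigr)x^2\ .
\]
By Eq.~\eqref{eq:ell}, $\rho/\cosh x$ decreases in $|x|$. The mean of $x^2$
is hence at most its mean with weight $\sech^3x$, which is
$\pi^2/4-2<0.468$. For $\kappa>0$ we arrive at
\[
r\ge\kappa-0.468\,(2\kappa/t+1/t^2)\ .
\]
For $t\ge8$, Eq.~\eqref{eq:kappa} now gives $r>0.47\kappa$, and
Eq.~\eqref{eq:crit} holds when $\nu\kappa\ge4$. For $t=20$, that is
$T\approx0.22$ and $h\approx1.3$, it gives $r>0.0405>8/198$, and
Eq.~\eqref{eq:crit} holds for all $\nu\ge40$.

The lower free energy belongs to a true saddle point. Take $K=1$ and
$b\ge6$, as is the case near the point $t=20$. For $|x|\ge3$ we have
$C\le m/x\le1/3$. For $|x|\le3$ we have $\rho<1/12$ at every $t$, while
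$\int C\,dx=2$. So $\av C\le1/2$ for all $t$ and $a$. By Eq.~\eqref{eq:dP},
$P$ decreases in $t$ for $t<\beta^2/2$. For $t\ge\beta^2/2$ the bound
$\partial_t\rho\ge-\rho/(2t)$ gives
$2\partial_t^2P\ge\beta^{-2}-1/(4t)>0$. Hence the minimizer in $t$ is
unique, positive and smooth in $a$. Finally
$\min_tP\le P(\beta^2,a)\to-\infty$ as $a\to\infty$, so the maximum over
$a$ is attained. If $F<f_{RS}$ it is attained at $a>0$, and both
derivatives of $P$ vanish there.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $2\le n_1\le\dots\le
n_K=\nu$. If Eq.~\eqref{eq:crit} holds at a point of the AT line with
$t_*>0$, then $F<f_{RS}$ in a neighborhood of that point. This is so if
$t_*\ge8$ and $\nu\ge4/\kappa(t_*)$, and also if $t_*=20$ and $\nu\ge40$.
For $K=1$ and $\beta h\ge6$ a value $F<f_{RS}$ is attained at a solution of
the saddle-point equations with $q>0$ and $\chi>0$.}\medskip

It remains to show that Eq.~\eqref{eq:crit} is the only obstruction at low
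temperatures. Let $t=t_*\to\infty$ along the line, and let $\rho$ now denote
the density at $t_*$. The first bound in Eq.~\eqref{eq:GR} gives
$b^2/t\le\ln t+O(1)$, so $\theta\to0$. Then $\rho/\rho(0)\to1$, dominated
by $\cosh(x/4)$, and $G=0$ implies $\frac43t\rho(0)\to1$. Hence
$b^2/t=\ln t+O(1)$. As $0\le\beta^2-t\le2$, we get
$\kappa\sim\theta^2\sim2\beta^{-2}\ln\beta$. It follows that
$\ell/\kappa\to x$ and, for large $t$, that $|\ell|\le\kappa|x|$. We can
thus write
\[
\rho=\rho(0)(1+\kappa\omega)\ ,\qquad
|\omega|\le\tfrac12x^2\cosh(x/4)\ ,
\]
where $\omega\to x^2/2$ locally uniformly. In particular $r/\kappa\to1$.
The two sides of Eq.~\eqref{eq:crit} are equal at
\begin{equation}\label{eq:nuc}
\nu_c=\frac M{2M-1}=\frac8{5r}+\frac25\sim\frac{4\beta^2}{5\ln\beta}\ .
\end{equation}

We first take a single scaling with $\nu=\nu_c$. Then
$\epsilon=\epsilon_c\equiv1/(\nu_c-1)$ and $\kappa/\epsilon\to8/5$.
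Integrating $\cL W=C^2$ over $x$ gives
$\frac d{da}\int W\,dx=\frac43-\epsilon\int CW\,dx$. Let $\omega^{(a)}$ be
the convolution of $\omega$ with the centered Gaussian of variance $a$.
Since $\beta^{-2}=\int\rho\sech^4x\,dx$, we have exactly
\begin{equation}\label{eq:Delta}
\Delta(a)\equiv\frac{U-a/\beta^2}{\epsilon\rho(0)}
=-\int_0^ada'\!\int CW\,dx
+\frac\kappa\epsilon\int\bigl(\omega^{(a)}W-a\,\omega\sech^4x\bigr)dx\ .
\end{equation}

Let $t\to\infty$ while $a$ tends to a limit in $(0,2]$, again denoted by
$a$. Laplace's method applied to $u_1$ shows that $m\to\mu=\tanh y$ for
$x\ne0$, where $y$ is the solution of $y-a\tanh y=x$ with the sign of $x$.
The measures $W\,dx=dm-s\,dx$ therefore converge weakly. Their tails are
uniformly small, since $\int_x^\infty W\le1-\tanh x$. Away from $x=0$ the
limit is $a\sech^4y\,dy$, with $y$ running over all or part of the real
line. Hence
\[
\limsup\int x^2W\,dx\le a\int(y-a\tanh y)^2\sech^4y\,dy
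=a\int y^2\sech^4y\,dy-\tfrac23a^2+\tfrac4{15}a^3\ .
\]
Also $\omega^{(a)}\to(x^2+a)/2$ and $\int W\,dx\le4a/3$. The upper limit of
the last integral in Eq.~\eqref{eq:Delta} is thus at most
$\frac13a^2+\frac2{15}a^3$.

For the first term we use $\int CW\,dx=\int m_x^2\,dx-\frac43$ and the weak
lower semicontinuity of the $L^2$ norm. For $a<1$ it gives
\[
\liminf\int CW\,dx\ge\int\frac{\sech^4y\,dy}{1-a\sech^2y}-\frac43
\ge\frac{16}{15}a+\frac{32}{35}a^2\ .
\]
For $a>1$ the lower limit is infinite, because $\mu$ jumps at $x=0$. By
Fatou's lemma
\begin{equation}\label{eq:lim}
\limsup\Delta\le-\frac8{15}a^2-\frac{32}{105}a^3
+\frac85\Bigl(\frac13a^2+\frac2{15}a^3\Bigr)=-\frac{16}{175}a^3\ .
\end{equation}
By compactness, for any $a_1>0$ we have $\Delta<0$ on $[a_1,2]$ once $t$ is
large enough.

Near $a=0$ we need bounds uniform in $\epsilon$. For $a\le1/4$ the equation
for $C$ and the maximum principle give $C\le1/(1-2a)\le2$. For $i\ge1$ the
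function $\cL\,\partial_x^im$ is a bounded multiple of $C\,\partial_x^im$
plus products of two derivatives of $m$ of orders between $2$ and $i-1$.
Comparison with $B_ie^{B_ia\pm x}$, for large constants $B_i$, shows by
induction that $\partial_x^im=O(e^{-|x|})$ uniformly in $\epsilon\le1$. By
$\cL m=0$ and $s\le\sech^2x$, the same holds for $C$, $W$ and all their
derivatives in $a$ and $x$. In Eq.~\eqref{eq:Delta} an $a$-derivative of
$\omega^{(a)}$ can be moved to $W$ as $\frac12\partial_x^2$. So the fourth
derivative of $\Delta$ is bounded on $[0,1/4]$ uniformly for large $t$.

By Eq.~\eqref{eq:U2} and the choice of $\nu_c$ we have
$\Delta(0)=\Delta'(0)=\Delta''(0)=0$. Thus $|\Delta-c(t)a^3|\le Ba^4$ with
$B$ independent of $t$. Equation~\eqref{eq:lim}, applied at arbitrarily
small fixed $a$, gives $\limsup c(t)\le-16/175$. Hence $\Delta\le0$ on some
fixed interval $[0,a_1]$ as well. For all large $t$ we have obtained
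$p\le0$ on $[0,a_*]$ when $\epsilon=\epsilon_c$.

Finally let $\epsilon$ be any admissible function with $\nu\le\nu_c$. Put
$\delta=\epsilon-\epsilon_c\ge0$ and interpolate by
$\epsilon_\gamma=\epsilon_c+\gamma\delta$, $0\le\gamma\le1$. The solution
$u$ is a finite composition of Gaussian integrals and is smooth in
$\gamma$. The even function $\psi=\partial_\gamma u-\frac12\int_0^a\delta$
vanishes at $a=0$ and obeys $\cL\psi=\delta W/2$. Differentiating in $x$
and using $W_x\le0$, we get $\psi_x\le0$ from the maximum principle. Since
$\ell\le2m$, Eq.~\eqref{eq:flow} gives $d\av\psi/da\le\delta U/2$. Hence
\[
\partial_\gamma p(a)=\av\psi-\frac1{2\beta^2}\int_0^a\delta\,a'\,da'
\le\int_0^a\frac\delta{1+\epsilon_\gamma}\,p'(a')\,da'\ .
\]
The weight $\delta/(1+\epsilon_\gamma)$ is nonincreasing and lies in
$[0,1]$. By the second mean value theorem the right-hand side is at most
$N(\gamma)=\max_{[0,a_*]}p\ge0$. So
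$N(\gamma)\le N(0)+\int_0^\gamma N$. We have just shown that $N(0)=0$, and
Gronwall's lemma gives $N(1)=0$. This is condition \eqref{eq:H}. Combined
with Theorem~2 it yields the exact threshold.

\medskip\noindent\textbf{Theorem 3.} \emph{There is $t_0$ such that the
following holds at every point of the AT line with $t_*\ge t_0$. The break
point satisfies $M>1/2$, and for any $K$ and $2\le n_1\le\dots\le n_K=\nu$
the RS solution is homogeneous if and only if $\nu\le\nu_c=M/(2M-1)$. Along
the line $\nu_c\sim4\beta^2/(5\ln\beta)$ as $\beta\to\infty$.}\medskip

In conclusion, the homogeneity test with the saddle point \eqref{eq:F}
reproduces the whole AT line for up to $21$ real replicas, and it cannot do
so for $40$ or more. In the region above the line found in Theorem~2 the
true free energy per copy is $f_{RS}$ for every $\nu$, by Ref.~\cite{L1}.
The inhomogeneity there is a defect of the ansatz for the replicated system
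and does not signal replica symmetry breaking in the SK model. We have not
decided whether the test is valid in the whole phase diagram for
$21<\nu<40$, and our proof gives no explicit $t_0$. We expect
Eq.~\eqref{eq:crit} to be the only obstruction along the entire line.

\end{document}
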